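# Learning the Optimal Dynamic Policy in Censored Inventory Networks: $\widetilde O(3^n\sqrt T)$ Regret, and the Base 3 Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn to reposition a fixed fleet over $n$ locations when demand is censored and its distribution is unknown. Jiang, Jiang and Shen (2026) proved regret $\widetilde O(T^{n/(n+1)})$ against the best base-stock policy. We prove regret $O(n3^n\sqrt T\log T)$ against the optimal dynamic policy, which can beat every base-stock policy by an amount linear in $T$. The bound needs no convexity, no relation between the cost coefficients, and no independence across locations. We also prove that, for large $n$ and $T$, every algorithm suffers regret $(3-\varepsilon)^n\sqrt T$ on some instance, even against base-stock policies. The network size therefore has no effect on the exponent of $T$. It enters through an exponential factor whose base is exactly 3.

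## 1 INTRODUCTION

One-way rentals move the vehicles of a shared fleet away from where they are needed. The operator pays to move them back, or else loses customers. It never observes the lost customers, and with a fixed fleet it cannot overstock every location to count them.

Jiang, Jiang and Shen (2026), henceforth JJS, model this problem as an average-cost Markov decision process (MDP) on the simplex. Their regret bound is $\widetilde O(T^{n/(n+1)})$. Under an additional condition on the costs, Jiang, Sun and Shen (2025) obtain $O(n^{2.5}\sqrt T)$. Both results compare the learner with base-stock policies, which restore the same allocation in every period.

Competing with all policies raises three difficulties. First, the value function is an unknown Lipschitz function of $n-1$ variables, and uniform estimation over such functions is slow. Second, no allocation dominates another, so the sales under one need not determine the sales under another. Third, exploration must follow whole trajectories, because a jump to an informative allocation has a constant cost.

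Our contributions are as follows.

1. **Square-Root Regret Against All Policies.** The algorithm `CertR` has regret $O(n3^n\sqrt T\log T)$ against the optimal dynamic policy (Theorem 5.1). This improves both the rate and the benchmark in the main theorem of JJS.

2. **Learning a Bellman Certificate.** The algorithm refines a certified lower bound on the optimal average cost. Its model of demand need not converge. The model only has to pass tests built from its own value functions, so no covering of value functions is needed.

3. **The Exact Exponential Base.** We prove a lower bound of $(3-\varepsilon)^n\sqrt T$ under either benchmark (Theorem 5.3). It replaces the $\Omega(T^{n/(n+1)})$ bound stated by JJS, which is incorrect (Remark 5.4).

The results concern regret only. `CertR` enumerates large grids and is not computationally efficient.

## 2 RELATED LITERATURE

**Learning in Inventory Networks.** The closest works are JJS and Jiang, Sun and Shen (2025). The latter prove the $O(n^{2.5}\sqrt T)$ bound above and an $\Omega(n\sqrt T)$ lower bound. Their algorithm is efficient and tolerates adversarial demand, so it remains preferable when their cost condition holds and a base-stock benchmark suffices. Theorem 5.3 shows that its polynomial dependence on $n$ cannot extend to general costs.

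**Continuous and Exogenous MDPs.** Bounds for general Lipschitz MDPs have exponents that worsen with the dimension (Ortner and Ryabko, 2012; Kar and Singh, 2025). Wan et al. (2024) obtain square-root regret for MDPs with finitely supported exogenous inputs, with a polynomial factor in the effective dimension of the input distribution. Zhang et al. (2025) obtain it for parametric policy classes whose information order has small width. Here the input is continuous and the comparator is unrestricted.

**Techniques.** Our estimator combines the anchored inclusion–exclusion decomposition (Kuo et al., 2010) with importance weights for side observations (Mannor and Shamir, 2011). The sum of its widths is bounded by a counting argument of the kind used for coverability (Xie et al., 2023). Fitting a distribution to tests by multiplicative weights appears in Hardt and Rothblum (2010). Value-based model fitting appears in Ayoub et al. (2020) and Vemula et al. (2023), and refinement around a reference value function in Sidford et al. (2018). The lower bound adapts the digit construction of Gowers and Long (2016, Proposition 1.12). It uses signed measures with vanishing low-order marginals, as in approximate inclusion–exclusion (Linial and Nisan, 1990), and the usual bandit change of measure (Auer et al., 2002).

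## 3 MODEL

### 3.1 Problem Setup

We use the model of JJS, with $n,T\ge2$. In period $t$ the learner moves the inventory from $x_t$ to a target $y_t$. Both lie in the probability simplex $\Delta_{n-1}\subset\mathbb R^n$. Then an input $\xi_t=(d_t,P_t)$ is drawn, consisting of a nonnegative demand vector and a row-stochastic routing matrix. The inputs are i.i.d. with an arbitrary unknown law.

The learner observes $P_t$ and the sales $y_t\wedge d_t$, where $\wedge$ is the coordinatewise minimum. The next state is $\psi(y_t,\xi_t)$, where
$$\psi(y,\xi)=y-(I-P^\top)(y\wedge d).$$

Repositioning costs $M(y_t-x_t)$, the value of a minimum-cost flow with arc costs $c_{ij}$. Lost sales cost $\sum_{i,j}l_{ij}P_{t,ij}(d_{t,i}-y_{t,i})^+$. The coefficients are known, and we scale them to lie in $[0,1]$. Then $M$ is subadditive and $0\le M(v)\le\frac12\|v\|_1$. In the upper bound, Lipschitz constants in the state refer to the norm $\frac12\|\cdot\|_1$.

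### 3.2 Performance Metric

**Modified Costs.** As in JJS, we subtract the policy-independent quantity $\sum_{i,j}l_{ij}P_{t,ij}d_{t,i}$. This leaves
$$\widetilde C_t=M(y_t-x_t)+r(y_t,\xi_t)\in[-1,1],\qquad r(y,\xi)=-\sum_{i,j}l_{ij}P_{ij}\min(y_i,d_i).$$

**Regret Definition.** Let
$$\mathrm{Regret}^*(T)=\mathbb E\sum_{t=1}^T\widetilde C_t^{\mathtt{ALG}}-\inf_\pi\mathbb E\sum_{t=1}^T\widetilde C^\pi_t .$$
The infimum is over all nonanticipating policies. They may know the input law and see past uncensored demand. Restricting it to base-stock policies $y_t\equiv S$ gives the quantity $\mathrm{Regret}(T)$ of JJS, so $\mathrm{Regret}(T)\le\mathrm{Regret}^*(T)$.

**Comparing the Benchmarks.** Take $n=2$ and unit costs, and let every trip end at the other location. Let demand be $(\frac14,0)$ or $(0,\frac14)$ with equal probability. A base-stock policy pays to undo each sale, so its total modified cost is at least $-\frac14$. The policy that never repositions has expected total at most $-T/8$.

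## 4 ALGORITHM DESIGN

Constants hidden in $O(\cdot)$ are absolute. Set
$$\ell=\lceil\log(2nT)\rceil,\quad \Lambda=(n+2)\ell,\quad \bar\omega=(n+1)3^n,\quad N_0=\bar\omega\Lambda,\quad \Gamma=3^nN_0(n+\ell).$$
We assume $\Gamma<T$, since otherwise any policy meets our bound (Appendix C.2).

The algorithm runs in phases $p=1,\dots,p^*$, where $\vartheta=30/29$ and $p^*$ is the least integer with $\Gamma\vartheta^{2p^*}\ge T$. Phase $p$ uses
$$H=\lceil\vartheta^p\rceil,\quad R=\Gamma H,\quad D=\frac{16R}{\Lambda},\quad \eta=\frac1{225D},\quad \beta=\frac1{384\bar\omega},\quad \epsilon_0=\frac{\Lambda}{\eta RH}=\frac{3600}H.$$
Every phase has $R\le3T$ and $RH\le5T$. Play stops at time $T$, but the analysis lets all $p^*$ phases finish.

### 4.1 Bellman Gaps and Certificates

Let $m=nT$. Define the action grid $\mathcal Y=\Delta_{n-1}\cap\frac1m\mathbb Z^n$ and the state grid $\mathcal X=\Delta_{n-1}\cap\frac1{m^2}\mathbb Z^n$. We round an input by capping each demand at 1, rounding it down to $\frac1m\mathbb Z$, and rounding each row of $P$ to a nearest point of $\mathcal Y$.

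The rounded input $\tilde\xi$ has some law $\mu$ on a finite set $\Xi$, and
$$\log|\mathcal Y|\le n\ell,\qquad \log|\Xi|\le n(n+1)\ell .$$
The map $\psi$ sends $\mathcal Y\times\Xi$ into $\mathcal X$. For an action in $\mathcal Y$, the sales under the rounded input are observable.

For $V:\mathcal X\to\mathbb R$, put $\mathsf PV(y)=\mathbb E_\mu V(\psi(y,\xi))$ and
$$B_V(x,y)=M(y-x)+\mathbb E_\mu r(y,\xi)+\mathsf PV(y)-V(x).$$
Let $V^*$ attain $\rho^*=\max_{V\in[0,1]^{\mathcal X}}\min_{x,y}B_V(x,y)$, and define $\mathrm{gap}=B_{V^*}-\rho^*\in[0,4]$.

**Lemma 4.1 (Discretization).** *Suppose an algorithm plays in $\mathcal Y$. Let $\tilde x_1$ be a rounding of $x_1$ and $\tilde x_{t+1}=\psi(y_t,\tilde\xi_t)$. Then*
$$\mathrm{Regret}^*(T)\le\mathbb E\sum_{t\le T}\mathrm{gap}(\tilde x_t,y_t)+O(1).$$

In the rest of this section all inputs are rounded.

**Definition 4.2 (Certificate).** A *certificate* $(V,\rho,\gamma)$ consists of a 1-Lipschitz function $V:\mathcal X\to[0,1]$, a number $\rho\ge-3$, and a function $\gamma:\mathcal X\times\mathcal Y\to[0,1]$ that is 2-Lipschitz in $x$. It is *valid* if
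$$\gamma\le B_V-\rho\le5\gamma .$$

A valid certificate has $\rho\le\rho^*$. The *default certificate* $(0,-3,1)$ is valid because $|B_0|\le1$.

### 4.2 Storing Trajectories for Later Use

Each new value function must be evaluated on data that played no part in computing it. We obtain such data by leaving most observations unread until they are needed.

Fix $x^\circ\in\mathcal X$. A *run* of a rule $\pi:\mathcal X\to\mathcal Y$ consists of $H$ consecutive periods with actions $y_s=\pi(x_s)$. Here $x_1=x^\circ$ and $x_{s+1}=\psi(y_s,\xi_s)$ are nominal states, so a run ignores the state in which it actually begins. Let $\nu^\pi$ be the law of $(x_s,y_s)$ for a uniform $s\in[H]$. For every $v:\mathcal X\to\mathbb R$, telescoping gives
$$\big|\mathbb E_{\nu^\pi}[\mathsf Pv(y)-v(x)]\big|\le(\max v-\min v)/H.\tag{1}$$

A *tape* is the record of a sequence of independent runs of one rule. It has a *head*, which points at one period. To *open* a tape, execute its first run and put the head at a uniform position in that run. The state–action pair at this initial position is the tape's *anchor*. A further run is executed only when the head enters it. Apart from executing runs, the algorithm uses only observations that lie before the heads.

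A phase has $2R$ numbered slots. It begins by opening $N_0$ tapes with an arbitrary fixed rule in the first $N_0$ slots. Round $k\in[R]$ then opens a tape in slot $N_0+k$, with anchor $(x^k,y^k)$.

A *$k$-read* draws a uniform slot. If the slot is among the first $N_0+k-1$, the read reveals the observation at its head and advances that head by one period. Otherwise it does nothing.

### 4.3 Key Concentration Inequalities

For $A\subseteq[n]$, call $z_A=(A,(d_i)_{i\in A})$ a *pattern* of the input. An action $y$ *exposes* $z_A$ if $d_i<y_i$ for all $i\in A$. The sales show which patterns are exposed, together with their values.

Let $N_k(z)$ count the anchor actions in the first $N_0+k-1$ slots that expose $z$. Call $z$ *covered* in round $k$ if $N_k(z)\ge N_0$. The empty pattern is always covered. For a covered $z$, let $\tau_{k,j}(z)$ be the $N_0$-th largest $j$-th coordinate among the counted actions.

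Let $\chi_k(y,z)$ indicate that $z$ is covered and exposed by $y$. With $\max\emptyset=0$, define
$$\omega_{k,A}(y,\xi)=\chi_k(y,z_A)\,2^{|A|}\Big[\frac{N_0}{N_k(z_A)}+\sum_{j>\max A}2\cdot3^{n-j}\big(y_j-\tau_{k,j}(z_A)\big)^+\Big].\tag{2}$$
Put $\omega_k=\sum_A\omega_{k,A}$, and call $w_k(y)=\mathbb E_\mu\omega_k(y,\xi)$ the *width*. The first term in (2) controls variance and the second controls bias. We have $0\le\omega_k\le\bar\omega$, because
$$\sum_A2^{|A|}=3^n,\qquad \sum_{A\subseteq[j-1]}2^{|A|+1}3^{n-j}\le3^n.\tag{3}$$

Call $f:\mathcal Y\times\Xi\to[-1,1]$ *admissible* if it depends on $\xi$ only through $(y\wedge d,P)$ and is 2-Lipschitz in each sales coordinate. Let $d^E$ equal $d$ on $E$ and 1 elsewhere. Möbius inversion gives
$$f=\sum_Af_A,\qquad f_A(y,\xi)=\sum_{E\subseteq A}(-1)^{|A\setminus E|}f\big(y,(d^E,P)\big).$$

Just before a $k$-read, let $\widetilde N(z)$ count the head actions in the first $N_0+k-1$ slots that expose $z$. The read is *regular* if $\widetilde N(z)\ge N_k(z)/8$ for every covered $z$.

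Set $W_A=2R/\widetilde N(z_A)$ if the read is regular and reveals a period whose pattern $z_A$ is covered and is exposed by that period's action. Otherwise set $W_A=0$. The estimates
$$\hat f(y)=\sum_AW_Af_A(y,\xi),\qquad \hat\omega(y)=\sum_AW_A\,\omega_{k,A}(y,\xi)$$
can be computed for every $y$, since the terms indexed by $A$ involve only $z_A$ and $P$.

**Lemma 4.3.** *With probability at least $1-T^{-2}$, all $2RH$ reads of a phase of Algorithm 1 are regular.*

**Lemma 4.4.** *Consider a regular $k$-read and an admissible $f$ chosen before it. Put $\bar f(y)=\mathbb E_\mu f(y,\xi)$. For all $y$, $|s|\le1$ and $|c|\le14$, conditionally on the information used so far,*
$$\mathbb E\exp\Big(\eta\big[s(\hat f-\bar f)+c(\hat\omega-w_k)-2w_k\big](y)\Big)\le1 .$$

**Lemma 4.5.** *On every sample path, $\sum_{k\le R}w_k(y^k)\le2\Gamma$.*

### 4.4 CertR Algorithm

A phase starts from a certificate $(V,\rho,\gamma)$. It maintains a distribution $\sigma_k$ on $\Xi$, used for planning, and a distribution $q_k$ on $\mathcal Y$, used for testing. Put
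$$\mathsf P_kh(y)=\mathbb E_{\sigma_k}h(\psi(y,\xi)),\qquad b_k(y)=\mathbb E_{\sigma_k}\omega_k(y,\xi).$$
The function $b_k$ serves as an exploration bonus in place of the unknown width.

**Lemma 4.6 (Planning).** *There are $\lambda_k\in\mathbb R$ and a 2-Lipschitz $h_k$, with $|h_k|\le1$, $\max h_k-\min h_k\le1$ and $\lambda_kh_k\ge0$, such that*
$$h_k(x)+\lambda_k=\min_{y\in\mathcal Y}\{\gamma(x,y)-96b_k(y)+\mathsf P_kh_k(y)\}.\tag{4}$$

Let $\pi_k$ be a minimizing rule in (4), and put $\phi_k=\log(1-h_k/2)$. We test the model at the new anchor and at every other action, using
$$F_k(\xi)=\log\frac{2+h_k(\psi(y^k,\xi))}{2+\mathsf P_kh_k(y^k)}+96\big(b_k(y^k)-2\omega_k(y^k,\xi)\big),$$
$$G_k(y,\xi)=\log\frac{2-h_k(\psi(y,\xi))}{2-\mathsf P_kh_k(y)}+16\big(\omega_k(y,\xi)-2b_k(y)\big).$$
A positive $\mu$-mean of $F_k$ indicates that the model overrates the chosen action. A positive $\mu$-mean of $G_k(y,\cdot)$ indicates that it underrates $y$.

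**Algorithm 1** `CertR`: Certificate-Based Repositioning

Start with the default certificate. In each phase:

1. Open the $N_0$ initial tapes. Let $\sigma_1$ and $q_1$ be uniform.
2. For $k=1,\dots,R$:
   - Solve (4).
   - Make $H$ $k$-reads with $f=\phi_k\circ\psi$. Let $\widehat G_k$ be the average over these reads of $\hat f+14\hat\omega-\log(1-\mathsf P_kh_k/2)-32b_k$.
   - Open a tape with rule $\pi_k$.
   - Update $q_{k+1}\propto q_ke^{\eta H\widehat G_k}$, and then
   $$\sigma_{k+1}(\xi)\propto\sigma_k(\xi)\exp\Big(\frac\beta2\Big[F_k(\xi)+\sum_yq_{k+1}(y)G_k(y,\xi)\Big]\Big).$$
3. Put $V^+=V-\frac1R\sum_k\phi_k$ and $V'(x)=\max_{x'\in\mathcal X}\{V^+(x')-M(x-x')\}$. Shift $V'$ to have minimum zero.
4. For each $k\in[R]$, make $H$ more $k$-reads with $f=r+V'\circ\psi$. Let $\hat f_{\rm av}$ and $\hat\omega_{\rm av}$ be the averages over these $RH$ reads. Set
$$\widehat B(x,y)=M(y-x)+\hat f_{\rm av}(y)-V'(x),\qquad \delta(y)=2\hat\omega_{\rm av}(y)+\epsilon_0,$$
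$$\rho'=\min_{x,y}(\widehat B-2\delta),\qquad\gamma'=\min\{1,\widehat B-\delta-\rho'\}.$$
5. Pass $(V',\rho',\gamma')$ to the next phase. If $\rho'<-3$, pass the default certificate instead.

The function $V'$ is 1-Lipschitz and $\phi_k$ is 2-Lipschitz. Changing one sales coordinate by $a$ changes $r$ by at most $|a|$ and moves $\psi$ by at most $|a|$. Hence both choices of $f$ are admissible, and the output is a certificate.

## 5 REGRET ANALYSIS

### 5.1 Regret Upper Bound

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $n,T\ge2$, all costs in $[0,1]$, every initial state and every input law, Algorithm 1 satisfies*
$$\mathrm{Regret}^*(T)\le C\,n\,3^n\sqrt T\log T .$$

The main step is that each phase reduces the error of the certificate by a constant factor. Let $\bar g=\frac1R\sum_k\mathbb E_{\nu^{\pi_k}}[\mathrm{gap}]$.

**Proposition 5.2.** *Condition on the earlier phases and suppose $(V,\rho,\gamma)$ is valid. There is an event $\mathcal E$ of probability at least $1-6T^{-2}$ on which the output is valid. Moreover, the output value $\rho'$ satisfies*
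$$\mathbb E\big[(\rho^*-\rho')\mathbb 1_{\mathcal E}\big]+\tfrac1{15}\mathbb E\bar g\le\tfrac{14}{15}(\rho^*-\rho)+O(1/H).$$

*Proof Sketch of Theorem 5.1.* The multiplicative updates prevent the tests from having a large mean for long. Together with (4), this shows that $B_{V'}-\rho$ exceeds, up to $O(1/H)$, the sum of two terms. The first has mean at least a third of the average $\gamma$ under the chosen rules, and it raises $\rho$. The second is a multiple of the average width, and it pays for estimating $B_{V'}$. This gives Proposition 5.2.

By induction, $\rho^*-\rho$ and $\bar g$ are $O(1/H)$ in expectation. A phase therefore costs $O(\Gamma H)$ and lasts at least $\Gamma H^2$ periods. Summing over phases gives $O(\sqrt{\Gamma T})$. Appendix C contains the full proof. □

### 5.2 Regret Lower Bound

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there is $K$ with the following property. If $n\ge K$ and $T\ge K^n$, there are costs in $(0,1]$ for which every algorithm has*
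$$\mathrm{Regret}^*(T)\ge\mathrm{Regret}(T)\ge(3-\varepsilon)^n\sqrt T$$
*under some input law with demands in $[0,1]^n$.*

The proof, in Appendix D, builds many equally good allocations and perturbs demand in favor of one. The perturbation is invisible near the others. It consists of one atom belonging to the favored allocation and many cancelling atoms. The cancelling atoms are shared among many allocations, so they have a large background probability and reveal little. Yet they amplify the effect on cost by nearly $3^n$.

**Remark 5.4.** Theorem 5.1 contradicts the $\Omega(T^{n/(n+1)})$ bound in Theorem 5.3 of JJS. The proof of their Lemma D.2 has an upper bound containing the indicators of $|y_i-\theta_i|\le\gamma r$, and replaces them by the smaller indicator of $\|y-\theta\|_1\le\gamma r$. That step is invalid. In their instances, an action with $y_i>\theta_i$ is informative about $\theta_i$ however far it is from $\theta$.

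## 6 CONCLUSION

For large networks and long horizons, the minimax regret lies between $(3-\varepsilon)^n\sqrt T$ and $O(n3^n\sqrt T\log T)$. This holds for both the base-stock and the dynamic benchmark. The subexponential factor in $n$ and the need for $\log T$ remain open. It would also be useful to find conditions under which the dynamic benchmark can be matched efficiently.

# Supplementary Materials

## A Proofs of Concentration Inequalities

### A.1 Preliminaries

Condition on the earlier phases. The slot draws and the initial head positions alone determine which calendar period is assigned to which tape position. We may therefore regard the inputs on all tapes, extended to infinite length, as an i.i.d. array independent of these draws.

The *information used so far* consists of the draws already made and the inputs before the heads. It determines every quantity that Algorithm 1 has computed, including the actions at the heads. Given this information, the next slot is uniform, and the input read is independent of the slot and has law $\mu$. Similarly, given the information before tape $N_0+k$ is opened, its anchor has law $\nu^{\pi_k}$.

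### A.2 Proof of Lemma 4.3

Condition on all slot draws. Fix a $k$-read and a pattern $z$. The number $a_j$ of earlier reads of tape $j$ is now deterministic. Let $I_j$ and $I_j'$ indicate that $z$ is exposed by the anchor and by the current head action of tape $j$, respectively.

Reveal the tapes in order, each in full and with its initial head position. The rule of tape $j$ is determined by the earlier tapes. Its runs are identically distributed, and a uniform position shifted by $a_j$ is uniform modulo $H$. So $I_j$ and $I_j'$ have the same conditional mean $p_j$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{I_j/4-I_j'}\mid\text{earlier tapes}\big]\le\exp\big(\tfrac{p_j}2(e^{1/2}+e^{-2}-2)\big)\le1 .$$
Hence $\mathbb E\exp(N_k(z)/4-\widetilde N(z))\le1$.

If $z$ makes the read irregular, this exponent exceeds $N_0/8\ge3\Lambda$. That has probability at most $e^{-3\Lambda}$. There are at most $10T$ reads, and at most $(m+1)^n\le e^{n\ell}$ patterns can be exposed. A union bound finishes the proof. □

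### A.3 Proof of Lemma 4.4

Pairing the terms of $f_A$ that differ in one coordinate gives
$$|f_A(y,\xi)|\le2^{|A|}(y_j-d_j)^+\qquad(j\in A).\tag{A.1}$$
Thus $|f_A|\le2^{|A|}$, also for $A=\emptyset$, and $f_A=0$ unless $y$ exposes $z_A$. For a covered pattern, regularity gives
$$\mathbb E[W_A\mid\xi]=1,\qquad W_A\le\frac{16R}{N_k(z_A)}=\frac D{\bar\omega}\cdot\frac{N_0}{N_k(z_A)}\le\frac D{\bar\omega}.$$

*Moments.* It follows that $|\hat f|\le D$, $0\le\hat\omega\le D$, $\mathbb E\hat\omega=w_k$ and $\mathbb E\hat\omega^2\le Dw_k$. By Cauchy–Schwarz and (3),
$$\mathbb E\hat f^2\le3^n\,\mathbb E\sum_A2^{|A|}\chi_k(y,z_A)W_A^2\le Dw_k .$$

*Bias.* The difference $\bar f-\mathbb E\hat f$ is the $\mu$-mean of the sum of $f_{A'}$ over those $A'$ whose pattern is exposed by $y$ but not covered. For such an $A'$, let $j$ be its least element for which $z_{A'\cap[j]}$ is not covered. Put $A=A'\cap[j-1]$.

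Then $\chi_k(y,z_A)=1$. Fewer than $N_0$ of the anchors exposing $z_A$ have $j$-th coordinate above $d_j$, so $d_j\ge\tau_{k,j}(z_A)$. By (A.1),
$$|f_{A'}|\le2^{|A'|}(y_j-\tau_{k,j}(z_A))^+ .$$
For fixed $(A,j)$, the sum of $2^{|A'|}$ over all $A'$ with $A'\cap[j]=A\cup\{j\}$ is $2^{|A|+1}3^{n-j}$. Comparing with (2) gives $|\bar f-\mathbb E\hat f|\le w_k$.

*Exponential moment.* Let $X=s\hat f+c\hat\omega$. Then $\eta|X|\le1$, $\mathbb EX^2\le225Dw_k$ and $\mathbb EX\le s\bar f+cw_k+w_k$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\log\mathbb Ee^{\eta X}\le\eta(s\bar f+cw_k+2w_k).\qquad\square$$

### A.4 Proof of Lemma 4.5

Fix $z$ and consider the rounds with $\chi_k(y^k,z)=1$. Each increases $N_k(z)$ by one. The terms $N_0/N_k(z)$ over these rounds therefore sum to at most $N_0\log(2R)\le N_0(\ell+1)$.

Now take the sum of the $N_0$ largest $j$-th coordinates among the anchors exposing $z$. Each of these rounds increases it by exactly $(y_j^k-\tau_{k,j}(z))^+$, and it never exceeds $N_0$.

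By (3), $\sum_k\omega_k(y^k,\xi)\le3^nN_0(\ell+1+n)\le2\Gamma$ for every $\xi$. Average over $\mu$. □

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 4.1

Take any nonanticipating policy. Round its action $y_t$ to a nearest $\tilde y_t\in\mathcal Y$, at $\ell_1$-distance at most $n/m=1/T$, and put $\tilde x_{t+1}=\psi(\tilde y_t,\tilde\xi_t)$.

The true and rounded sales differ by at most $2/T$ in $\ell_1$, and each routing row by at most $1/T$. Hence $\|x_{t+1}-\tilde x_{t+1}\|_1\le6/T$ and
$$\widetilde C_t=M(\tilde y_t-\tilde x_t)+r(\tilde y_t,\tilde\xi_t)+O(1/T).$$
The input $\tilde\xi_t$ is independent of $(\tilde x_t,\tilde y_t)$. Telescoping $V^*(\tilde x_t)$ therefore gives
$$\mathbb E\sum_t\widetilde C_t=T\rho^*+\mathbb E\sum_t\mathrm{gap}(\tilde x_t,\tilde y_t)+O(1).$$
Apply this to the algorithm and to the comparator, and use $\mathrm{gap}\ge0$ for the latter. □

### B.2 Proof of Lemma 4.6

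Let $\mathcal Th$ denote the right side of (4) with $h$ in place of $h_k$. It depends on $x$ only through $\gamma$, so it is 2-Lipschitz with oscillation at most 1. The continuous map $h\mapsto\mathcal Th-\min\mathcal Th$ thus sends $[0,1]^{\mathcal X}$ into itself. By Brouwer's theorem it has a fixed point, which solves (4) with $\lambda_k=\min\mathcal Th$. If $\lambda_k<0$, subtract 1 from $h$. □

## C Proof of Regret Upper Bound

### C.1 Proof of Proposition 5.2

Write $\bar F_k=\mathbb E_\mu F_k$, $\bar G_k(y)=\mathbb E_\mu G_k(y,\xi)$ and $\bar w=\frac1R\sum_kw_k$.

**Step 1: The good event.** Let $\mathcal E$ be the event that all reads are regular and that, for every $y$,
$$\sum_k\log\sum_{y'}q_k(y')e^{\eta H(\widehat G_k-\bar G_k)(y')}\le\Lambda,\qquad \eta H\sum_k(\bar G_k-\widehat G_k-4w_k)(y)\le\Lambda,\tag{C.1}$$
$$\max_x|\widehat B-B_{V'}|(x,y)\le\delta(y),\qquad\delta(y)\le4\bar w(y)+2\epsilon_0.\tag{C.2}$$

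We multiply the bound of Lemma 4.4 over the regular reads and apply Markov's inequality at level $e^\Lambda$.

- With $(s,c)=(1,14)$, the bracket in that lemma averages to $\widehat G_k-\bar G_k$ over a round of regular reads. Mix its exponential over $q_k$, which is known at the start of the round, and multiply over rounds. This gives the first part of (C.1).
- With $(s,c)=(-1,-14)$, the bracket averages to $\bar G_k-\widehat G_k-4w_k$. This gives the second part.
- For the reads in line 4, the choices $(\pm1,-2)$ and $(0,2)$ give the two parts of (C.2).

Since $|\mathcal Y|e^{-\Lambda}\le T^{-2}$, a union bound and Lemma 4.3 give $\mathbb P(\mathcal E)\ge1-6T^{-2}$. Steps 2–4 take place on $\mathcal E$.

**Step 2: The tests have small total mean.** Let $Z_k$ be the normalizer in the update of $q_k$. Since $q_{R+1}(y)\le1$,
$$\eta H\sum_k\widehat G_k(y)\le\Lambda+\sum_k\log Z_k.$$
Jensen's inequality gives
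$$\big\langle q_k,e^{\eta H(\widehat G_k-\bar G_k)}\big\rangle=Z_k\big\langle q_{k+1},e^{-\eta H\bar G_k}\big\rangle\ge Z_ke^{-\eta H\langle q_{k+1},\bar G_k\rangle}.$$
Combining these with (C.1), for every $y$,
$$\frac1R\sum_k\bar G_k(y)-4\bar w(y)\le\frac1R\sum_k\langle q_{k+1},\bar G_k\rangle+3\epsilon_0.\tag{C.3}$$

Next we show that $\mathbb E_{\sigma_k}e^{\beta F_k}\le1$ and $\mathbb E_{\sigma_k}e^{\beta G_k(y,\cdot)}\le1$. By Cauchy–Schwarz it suffices to check each of the two summands of a test with exponent $2\beta$.

- Each logarithmic summand is the logarithm of a variable of $\sigma_k$-mean 1. Since $2\beta\le1$, Jensen's inequality applies.
- For $X\in[0,1]$ we have $\mathbb Ee^{\mathbb EX/2-X}\le1$ and $\mathbb Ee^{X-2\mathbb EX}\le1$. Use the first with $X=\omega_k/\bar\omega$ for $F_k$, and the second with $X=\omega_k/(12\bar\omega)$ for $G_k$.

By convexity of the exponential, the normalizer in the update of $\sigma_k$ is at most 1. Hence
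$$\frac\beta2\sum_k\big(\bar F_k+\langle q_{k+1},\bar G_k\rangle\big)\le\mathbb E_\mu\log\frac{\sigma_{R+1}}{\sigma_1}\le\log|\Xi|.$$
Because $\Gamma\ge\bar\omega\log|\Xi|$, this and (C.3) give
$$\frac1R\sum_k\big(\bar F_k+\bar G_k(y)\big)\le4\bar w(y)+O(1/H)\qquad\text{for all }y.\tag{C.4}$$

**Step 3: A Bellman inequality under the true law.** Put $u_k=\log(1+h_k/2)$. The normalization in Lemma 4.6 implies
$$\frac13\le\frac1{2\pm h_k}\le1,\qquad\frac{\lambda_k}{2+h_k}\le\frac{\lambda_k}2\le\frac{\lambda_k}{2-h_k}.$$
At $(x,y)=(x^k,y^k)$ the minimum in (4) is attained. Concavity of the logarithm gives
$$\log\Big(1+\frac{\mathsf P_kh_k(y)}2\Big)-u_k(x)\le\frac{\lambda_k-\gamma(x,y)+96b_k(y)}{2+h_k(x)}\le\frac{\lambda_k}2-\frac{\gamma(x,y)}3+96b_k(y).$$
At an arbitrary $(x,y)$, equation (4) and concavity give
$$\log\Big(1-\frac{\mathsf P_kh_k(y)}2\Big)-\phi_k(x)\le\frac{\gamma(x,y)-96b_k(y)-\lambda_k}{2-h_k(x)}\le\gamma(x,y)-32b_k(y)-\frac{\lambda_k}2 .$$
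Substituting into the tests, the terms in $b_k$ cancel:
$$\bar F_k\ge\mathsf Pu_k(y^k)-u_k(x^k)+\tfrac13\gamma(x^k,y^k)-192w_k(y^k)-\tfrac12\lambda_k,$$
$$\bar G_k(y)\ge\mathsf P\phi_k(y)-\phi_k(x)-\gamma(x,y)+16w_k(y)+\tfrac12\lambda_k .$$
Define
$$Y=\frac1R\sum_k\Big[\mathsf Pu_k(y^k)-u_k(x^k)+\tfrac13\gamma(x^k,y^k)\Big].$$
Add the last two inequalities, average over $k$, and apply (C.4) and Lemma 4.5. For all $(x,y)$,
$$\gamma(x,y)-\frac1R\sum_k\big[\mathsf P\phi_k(y)-\phi_k(x)\big]\ge Y+12\bar w(y)-O(1/H).$$
Validity gives $B_V\ge\rho+\gamma$, so
$$B_{V^+}(x,y)\ge\rho+Y+12\bar w(y)-O(1/H).\tag{C.5}$$

**Step 4: The new certificate.** Constant shifts do not affect $B_{V'}$, so consider $V'$ before its shift. Then $V'\ge V^+$, and hence $\mathsf PV'\ge\mathsf PV^+$. Subadditivity gives
$$M(y-x)-V'(x)\ge\min_{x'}\{M(y-x')-V^+(x')\}.$$
Thus (C.5) also holds for $B_{V'}$. By (C.2),
$$\rho'\ge\min_{x,y}(B_{V'}-3\delta)\ge\rho+Y-O(1/H).\tag{C.6}$$

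If line 5 selects the default certificate, the output is valid and $\rho'$ only increases. Otherwise put $a=\widehat B-\delta-\rho'$, so that $a\ge\delta$. Then
$$a\le B_{V'}-\rho'\le a+2\delta\le3a,\qquad B_{V'}-\rho'\le5 .$$
Since $\gamma'=\min\{1,a\}$, the output is valid.

**Step 5: Expectations.** The anchor $(x^k,y^k)$ has conditional law $\nu^{\pi_k}$. Applying (1) to $u_k$,
$$\mathbb EY\ge\frac1{3R}\sum_k\mathbb E\big[\mathbb E_{\nu^{\pi_k}}\gamma\big]-\frac1H .$$
Validity, and (1) applied to $V$ and $V^*$, give
$$5\,\mathbb E_{\nu^{\pi_k}}\gamma\ge\mathbb E_{\nu^{\pi_k}}B_V-\rho\ge\mathbb E_{\nu^{\pi_k}}\mathrm{gap}+\rho^*-\rho-2/H.$$
Therefore $\mathbb EY\ge\frac1{15}(\mathbb E\bar g+\rho^*-\rho)-O(1/H)$.

Finally, $Y\le2$ always, so $\mathbb E[Y\mathbb 1_{\mathcal E}]\ge\mathbb EY-12T^{-2}$. Taking expectations in (C.6) on $\mathcal E$, and using $\rho\le\rho^*$, proves the proposition. □

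### C.2 Proof of Theorem 5.1

Suppose first that $\Gamma<T$. Let $\mathcal V_p$ be the intersection of the good events of the phases before $p$. Let $\rho_p$ be the input value of phase $p$, and put $a_p=\mathbb E[(\rho^*-\rho_p)\mathbb 1_{\mathcal V_p}]\ge0$. Proposition 5.2 gives
$$a_{p+1}+\tfrac1{15}\mathbb E[\bar g_p\mathbb 1_{\mathcal V_p}]\le\tfrac{14}{15}a_p+O(\vartheta^{-p}).$$
Since $a_1\le5$ and $\frac{14}{15}\vartheta=\frac{28}{29}<1$, both $a_p$ and $\mathbb E[\bar g_p\mathbb 1_{\mathcal V_p}]$ are $O(\vartheta^{-p})$.

A phase makes $2RH$ draws among $2R$ slots, so each tape is read at most $H$ times in expectation. A tape read $a$ times executes at most $2+a/H$ runs. Its expected number of runs is therefore at most 3. This number depends only on its initial head position and on later slot draws, so it is independent of the tape's rule and contents.

Within a run, the nominal state equals $\tilde x_t$ except possibly in the first period. A run of $\pi$ thus adds at most $H\,\mathbb E_{\nu^\pi}\mathrm{gap}+4$ in expectation to the sum in Lemma 4.1. The contribution of phase $p$ on $\mathcal V_p$ is at most
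$$3\big(RH\,\mathbb E[\bar g_p\mathbb 1_{\mathcal V_p}]+4N_0H+8R\big)=O(\Gamma\vartheta^p).$$

Phase $p^*$ alone lasts at least $T$ periods, so the phases cover the horizon. The event that some phase is not good contributes at most $4T\cdot6p^*T^{-2}=O(1)$. Summing the geometric series gives $\mathrm{Regret}^*(T)=O(\sqrt{\Gamma T})$.

If $\Gamma\ge T$, the same bound follows from $\mathrm{Regret}^*(T)\le2T$. When $T>9^n$ we have $n\le\log T$, so $\Gamma=O(n^29^n\log^2T)$, which proves the theorem. When $T\le9^n$, it follows from $2T\le2\cdot3^n\sqrt T$. □

## D Proof of Regret Lower Bound

Notation in this appendix is local, and distances are in $\ell_1$. Fix an integer $s\ge1$, to be chosen from $\varepsilon$, and let $n$ be large in terms of $s$. Call location $n$ the *hub* and the other locations *sites*. Form $k=\lfloor(n-1)/(3s)\rfloor$ disjoint blocks of $3s$ sites.

### D.1 Candidate Allocations and Hidden Perturbations

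Let $\mathcal F$ be the family of $(2s-1)$-subsets of $[3s]$. Put $L=16^{3s}$ and $Q=L^{|\mathcal F|}$. Index the base-$L$ digits of $z\in\{0,\dots,Q-1\}$ by $\mathcal F$. Let $z^{(i)}$ be $z$ with every digit whose index contains $i$ set to zero. Define $S_i(z)=2+2z^{(i)}$ for $i\in[3s]$. These vectors have four properties.

- **(a)** $\sum_iS_i(z)=6s+2(s+1)z$, since each digit survives in $s+1$ coordinates.
- **(b)** If $z'<z$, then $S_i(z')\le S_i(z)-2$ for at least $s+1$ indices. These include all indices that retain the leading digit in which $z$ and $z'$ differ.
- **(c)** If $|C|<2s$, at least $L$ values of $z$ share any given restriction $S_C(z)$. To see this, vary a digit whose index contains $C$.
- **(d)** If each pair of coordinates of a vector agrees with some $S(z)$, the vector equals some $S(z)$. Indeed, each digit survives somewhere, and any two coordinates retaining it agree on its value.

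Among all $k$-tuples $(z_1,\dots,z_k)$, keep those with the most common sum. Each gives a site allocation, with $S(z_j)$ on block $j$ and zero outside the blocks. Call these allocations *candidates*, and let $\mathcal A$ be their set. By (a) they have a common total $N$, and
$$Q^k/(Qk)\le|\mathcal A|\le Q^k,\qquad 6sk\le N\le2Qn.$$
For large $n$ we have $N\ge Q$ and $|\mathcal A|\ge4$.

We measure inventory so that the fleet has size $2N$. A candidate then leaves $N$ at the hub. An action is *near* a candidate if their site coordinates are at distance less than 1. No action is near two candidates.

For a site demand vector $d$ and $\theta\in[0,N]$, put
$$\sigma_d(y)=\sum_{i<n}\min(y_i,d_i),\qquad J_{d,\theta}(y)=|\sigma_d(y)-\theta|.$$
Each $J_{d,\theta}$ is 1-Lipschitz and at most $2N$. Define the polynomial
$$p(t)=\sum_{j=2s}^{3s}\binom{3s}j(t-1)^j.$$
The numbers $\binom{3s}j2^j$ for $0\le j\le3s$ sum to $3^{3s}$. They are largest at $j=2s$ and then decrease, the first ratio being $2s/(2s+1)$. The alternating sum therefore satisfies
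$$|p(-1)|\ge3^{3s}/(3s+1)^2.\tag{D.1}$$

**Lemma D.1.** *There are a finitely supported law $\mu_\circ$ on site demands in $[0,2N]^{n-1}$, signed measures $(\nu_S)_{S\in\mathcal A}$ of total mass zero, an integer $\theta^*\in[0,N]$ and a number $\zeta\ge|p(-1)|^k/(2n)$ such that:*

1. *$|\nu_S|\le(2Q)^k\mu_\circ$ and $\sum_d\nu_S(d)^2/\mu_\circ(d)\le(4Q)^k$.*
2. *If $y$ is near a candidate other than $S$, the image of $\nu_S$ under $d\mapsto y\wedge d$ is zero.*
3. *$\sum_d\nu_S(d)J_{d,\theta^*}(S)=-\zeta$.*

*Proof.* We begin with one block. For $C\subseteq[3s]$, let $d(z,C)$ equal $S_i(z)-1$ for $i\in C$ and $2N$ elsewhere. Put
$$a(C)=\sum_{A\supseteq C,\ |A|\ge2s}(-1)^{|A\setminus C|}.$$
Then $a([3s])=1$, $a(C)=0$ for $2s\le|C|<3s$, and $|a(C)|\le2^{3s}$. Möbius inversion and the binomial theorem give
$$\sum_{C\supseteq A}a(C)=\mathbb 1\{|A|\ge2s\},\qquad\sum_Ca(C)t^{|C|}=p(t).\tag{D.2}$$

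Let $\nu_z$ put mass $a(C)$ at $d(z,C)$. Let $\mu_1$ be the law of $d(z,C)$ for a uniform $z$ and an independent $C$. Here $C=[3s]$ with probability $\frac12$, and otherwise $C$ is uniform among the sets of size less than $2s$.

The atom $d(z,[3s])$ has $\mu_1$-mass at least $1/(2Q)$. By (c), each atom with $|C|<2s$ has mass at least $8^{3s}/(2Q)$. Hence $|\nu_z|\le2Q\mu_1$ and $\sum\nu_z^2/\mu_1\le4Q$. Take products over the blocks to define $\mu_\circ$ and $\nu_S$, with zero demand outside the blocks. This proves part 1, and (D.2) with $A=\emptyset$ gives total mass zero.

For part 2, let $y$ be near $S'\ne S$. The two tuples have equal sums, so $z'<z$ in some block. By (b), at least $s+1$ coordinates of that block have $y_i<S_i-1$ and sell out for every $C$. The block's sales thus depend only on $C\cap E$ for some $E$ with $|E|<2s$. By (D.2) and Möbius inversion on $E$, the image of $a$ under $C\mapsto C\cap E$ is zero. The product measure then has zero image too.

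For part 3, write $p(t)^k=\sum_jc_jt^j$. At $S$, total site sales equal $N$ minus the sum of $|C|$ over the blocks. So
$$\sum_d\nu_S(d)J_{d,\theta}(S)=g(\theta):=\sum_jc_j|N-j-\theta|,$$
which does not depend on $S$. There are at most $n$ coefficients, so some $|c_j|\ge|p(-1)|^k/n$. The second difference of $g$ at $N-j$ is $2c_j$. Hence $|g(\theta^*)|\ge|c_j|/2$ for some integer $\theta^*$.

Since $p(1)=p'(1)=0$, the function $g$ vanishes outside $(N-3sk,N)$, and so $\theta^*\in[0,N]$. If $g(\theta^*)>0$, reverse the sign of every $\nu_S$. □

### D.2 The Inventory Instance

Moves between sites are free, and moves to or from the hub cost 1. Thus $M(v)=|v_n|$. Set $l_{ii}=8$ at the sites, $l_{nn}=16$, and all other $l_{ij}=0$. We rescale these costs and make them positive at the end.

Given finitely many weights $\alpha(d,\theta)\ge0$ with total $W\ge1$, define an input law as follows.

- With probability $\frac12$, the routing matrix is $I$, each site has demand $2N$, and the hub has demand $N$.
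- With probability $\alpha(d,\theta)/(2W)$, the sites have demand $d$ and the hub has demand $\theta$. Site rentals go to the hub, and hub rentals go to site 1.

Write $u=y_n-N$ and $\Phi=\sum\alpha(d,\theta)J_{d,\theta}$. In the first case $r=-24N+8|u|$. In the second case $r=0$, and the next repositioning cost is
$$\big|u_{t+1}-u_t-\sigma_d(y_t)+\min(y_{t,n},\theta)\big|\ge J_{d,\theta}(y_t)-2|u_t|-|u_{t+1}|.$$
Summing over periods, any policy has expected total modified cost at least
$$\mathbb E\sum_t\big[-12N+\Phi(y_t)/(2W)+|u_t|\big]-2N.$$
The base-stock policy at a candidate $S$ costs at most $T[-12N+\Phi(S)/(2W)]+2N$. Therefore
$$\mathrm{Regret}(T)\ge\mathbb E\sum_t\Big[\frac{\Phi(y_t)-\Phi(S)}{2W}+|u_t|\Big]-4N.\tag{D.3}$$

**Lemma D.2.** *There are weights with $\alpha(d,\theta^*)\ge\mu_\circ(d)$ and $W\le(nN)^{O(1)}$ such that $\Phi$ takes a common value $\Phi_0$ on $\mathcal A$ and, for every action $y$,*
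$$\frac{\Phi(y)-\Phi_0}{2W}+|u|\ge\frac{\min\{1,\operatorname{dist}(y,\mathcal A)\}}{2W}.\tag{D.4}$$
*The distance is taken over site coordinates.*

*Proof.* Let $\mathcal G$ be the set of nonnegative integer site vectors with total $N$. Call a function *realizable* if, up to an additive constant, it is a nonnegative combination of the $J_{d,\theta}$ with total weight $(nN)^{O(1)}$.

*Step 1: Pairwise functions on $\mathcal G$.* Consider the indicators $\chi_{i,a}=\mathbb 1\{y_i\ge a\}$ for $a\in[N]$. A product of two of them equals $\mathbb 1\{y\ge v\}$ for an integer vector $v$ with total $|v|\ge1$. It vanishes on $\mathcal G$ if $|v|>N$. Otherwise, on $\mathcal G$,
$$2\cdot\mathbb 1\{y\ge v\}=J_{v,|v|-1}(y)+J_{v,0}(y)-(|v|-1).$$
So these products are realizable.

Their sum over all ordered pairs is the constant $N^2$. Adding a multiple of this sum makes any coefficients nonnegative, so signed combinations with polynomially bounded coefficients are realizable as well. By taking finite differences, these include every polynomially bounded function of at most two coordinates.

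*Step 2: Selecting the candidates.* Start with weight $\mu_\circ(d)$ on $(d,\theta)$ for every $\theta\in\{0,\dots,N\}$. On $\mathcal G$,
$$\sum_{\theta=0}^NJ_{d,\theta}=\frac{N(N+1)}2-\sigma_d(N-\sigma_d).$$
This is a sum of functions of two coordinates. By Step 1, further nonnegative weights cancel its $\mu_\circ$-mean up to a constant.

Next add a penalty that counts two things: the pairs of sites in a common block whose values agree with no $S(z)$, and the nonempty sites outside the blocks. The penalty is realizable by Step 1. By (a) and (d), its zero set in $\mathcal G$ is $\mathcal A$. We now have a combination $\Phi_1$, of total weight $W_1$, that is constant on $\mathcal A$ and larger by at least 1 on $\mathcal G\setminus\mathcal A$.

*Step 3: Leaving the grid.* Let $\tau(y)=\sum_{i<n}\operatorname{dist}(y_i,\mathbb Z)$. On $[0,N]^{n-1}$ it is a combination, with coefficients in $[-2,2]$, of the functions $\min(y_i,a)$ for $a\in\{\frac12,1,\dots,N\}$. Both signs are realizable, because
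$$J_{ae_i,0}=\min(y_i,a),\qquad J_{ae_i,a}=a-\min(y_i,a).$$
Obtain $\Phi$ by adding to $\Phi_1$ a realization of $2(W_1+1)\tau$.

Suppose $u=0$. Rounding each site coordinate and then correcting the total gives $\bar y\in\mathcal G$ with $\|y-\bar y\|_1\le2\tau(y)$. Since $\Phi_1$ is $W_1$-Lipschitz,
$$\Phi(y)\ge\Phi(\bar y)+\|y-\bar y\|_1\ge\Phi_0+\min\{1,\operatorname{dist}(y,\mathcal A)\}.$$
A general action is at site distance $|u|$ from one with $u=0$. Since $\Phi$ is $W$-Lipschitz and $W\ge1$, (D.4) follows. □

### D.3 Proof of Theorem 5.3

The *null instance* uses the weights of Lemma D.2. For a candidate $S$, *instance $S$* adds $\kappa\nu_S(d)$ to $\alpha(d,\theta^*)$, where
$$\kappa^2=\frac{|\mathcal A|}{32T(4Q)^k}\le\frac1T.$$
For $K$ large in terms of $s$, the assumption $T\ge K^n$ gives $4N\kappa(2Q)^k\le1$. By Lemma D.1(1), each weight then changes by at most half its value. The total $W$ is unchanged.

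*Costs.* The change in $\Phi$ is $\Psi_S=\kappa\sum_d\nu_S(d)J_{d,\theta^*}$. It is 1-Lipschitz and satisfies $|\Psi_S|\le\frac12$. It vanishes near the other candidates, and $\Psi_S(S)=-\kappa\zeta$. By (D.4), the bracket in (D.3) under instance $S$ is at least
$$\frac{\min\{1,\operatorname{dist}(y,\mathcal A)\}+\Psi_S(y)+\kappa\zeta}{2W}.$$
This is nonnegative when $y$ is near $S$, and at least $\kappa\zeta/(2W)$ otherwise.

*Information.* Near another candidate, the observations have the same law under the null instance and instance $S$. This follows from Lemma D.1(2), since the hub demand and routing are fixed in the perturbed inputs. For any action, data processing and the bound $\mathrm{KL}\le\chi^2$ show that the one-period divergence is at most
$$\kappa^2(4Q)^k=|\mathcal A|/(32T).$$

Let $T_S$ count the periods with an action near $S$, and let $T_{\rm far}$ count those with an action near no candidate. Write $\mathbb E_0$ and $\mathbb E_S$ for expectations under the two instances.

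*Case 1: $\mathbb E_0T_{\rm far}\ge T/|\mathcal A|$.* By (D.3) and (D.4), the regret on the null instance is at least
$$\frac T{2WQ^k}-4N.\tag{D.5}$$

*Case 2: $\mathbb E_0T_{\rm far}<T/|\mathcal A|$.* Choose $S$ with $\mathbb E_0T_S\le T/|\mathcal A|$. By the chain rule, the divergence of the null history law from that of instance $S$ is at most $1/16$. Pinsker's inequality gives $\mathbb E_ST_S\le T/|\mathcal A|+T/4\le T/2$. The regret on instance $S$ is therefore at least
$$\frac{\kappa\zeta T}{4W}-4N\ge\frac{(|p(-1)|/2)^k\sqrt T}{8nW\sqrt{32Qk}}-4N.\tag{D.6}$$

*Rescaling.* Divide inventories by $2N$ and cost coefficients by 16. This divides regret by $32N$. Then raise each zero cost coefficient to $1/T$. Optimal flows for the original costs can use direct arcs, so this changes the total modified cost of every policy by $O(1)$.

For fixed $s$, the factors $N$, $W$ and $Qk$ are polynomial in $n$. By (D.1),
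$$(|p(-1)|/2)^{1/(3s)}\ge3\,\big(2(3s+1)^2\big)^{-1/(3s)}.$$
Choose $s$ so that the right side exceeds $3-\varepsilon/2$. Since $3sk\ge n-3s$, the rescaled bound (D.6) exceeds $(3-\varepsilon)^n\sqrt T$ for all large $n$. The rescaled bound (D.5) does too, once $T\ge K^n$ with $K$ large enough. □
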